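# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN STOCHASTIC PROGRAMMING WITH ESTIMATED PARAMETERS

Claude

*Autonomous unpublished manuscript*

A concave objective function with a smooth gradient is maximized under linear equations and nonnegativity constraints, with its parameters replaced by an asymptotically normal estimate. Dupačová proved that the optimal solution is then asymptotically normal, provided that the vertices are nondegenerate, strict complementarity holds and the Hessian block of the positive variables is nonsingular. This theorem, including its variance formula, is derived here from one inequality for a directional derivative (Theorem 1). The proof uses neither an implicit function theorem nor the Kuhn–Tucker conditions of the perturbed programs. Her normality results for simple recourse follow as special cases (Theorem 2).

*Key words:* Stochastic Programming, Estimated Parameters, Asymptotic Normality, Strict Complementarity, Concavity, Simple Recourse.

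## 1. Introduction

The distribution of the random coefficients in a stochastic program is often known only up to a parameter vector $\eta$. With a convex recourse cost $\varphi$, the expected return

$$f(x;\eta)=E_{F_\eta}\{c^{\mathrm T}x-\varphi(x;A,b)\} \tag{1}$$

is concave in the decision $x$. In practice one maximizes $f(\cdot\,;y^N)$, where $y^N$ is an estimate of $\eta$, and asks how the resulting decision $\hat x(y^N)$ is distributed. Theorem 1 of Dupačová [5] gives conditions under which it is asymptotically normal. The substance of that theorem is the deterministic expansion

$$\hat x(y)=\hat x(\eta)+D(y-\eta)+o(|y-\eta|) \tag{2}$$

with an explicit matrix $D$. Two approaches to (2) are in common use.

I. The Kuhn–Tucker conditions of the perturbed program are reduced to a system of equations. Its bordered Jacobian is shown to be nonsingular, and the system is solved by the implicit function theorem. The omitted inequalities are then verified, and the Jacobian is inverted. This is the method of Fiacco [7] and of [5], and it is still the standard one (see e.g. [10, Section 3.1] and [1, Appendix A.2]).

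II. The expansion is obtained from a general perturbation theory for nonlinear programs or variational inequalities (see [11, 12, 13] and [4, Proposition 1]). This needs more apparatus, but it also covers problems without strict complementarity (see e.g. [6]).

In this paper, (2) is verified directly. We start at the predicted solution $\hat x(\eta)+D(y-\eta)$ and show that, on every admissible ray from this point, the objective is already decreasing at the distance $\varepsilon|y-\eta|$. By concavity, optimal solutions exist and all lie within that distance. Existence, consistency and differentiability thus come from the same inequality. No nonlinear system is solved, and there is no need to find out which constraints are active at $\hat x(y)$. The analytic tools are the definition of a derivative, the tangent inequality for concave functions and the attainment of extrema on compact sets.

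The ingredients have predecessors. The closest is the convexity argument of Hjort and Pollard [9, Lemma 2], which confines a minimizer to a small ball around the minimizer of an approximating function. Brunel [3, Lemma 1] uses a version with constraints. The sign of a radial component on a sphere was used, together with a fixed point theorem, by Aitchison and Silvey [2]. The compactness step (2.9) below is of the kind familiar from second order sufficient conditions [8]. What is offered here is their combination in inequality (2.10), which treats the multipliers and the curvature together. The theorem itself is due to Dupačová.

## 2. General theorem

Let $Y\subset\mathbb R^m$ be open, $\eta\in Y$ and $f:\mathbb R^n\times Y\to\mathbb R$. For $y\in Y$, consider the program

$$\text{maximize}\quad f(x;y)\quad\text{on the set }\mathscr X=\{x\in\mathbb R^n: Px=p,\ x\ge0\}, \tag{1}$$

where $P$ is an $(r,n)$-matrix of rank $r$. The set $\mathscr X$ may be unbounded. Let $x^0=\hat x(\eta)$ be an optimal solution for $y=\eta$, and put

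$$J=\{j:x^0_j>0\},\qquad g=\nabla_xf,\qquad C=\frac{\partial g}{\partial x}(x^0;\eta),\qquad B=\frac{\partial g}{\partial y}(x^0;\eta). \tag{2}$$

The index set $J$ selects the principal submatrix $C_J$ of $C$, the columns $P_J$ of $P$ and the rows $B_J$ of $B$. The Euclidean norm is denoted by $|\cdot|$. For an estimate $y^N$, the symbol $\hat x(y^N)$ stands for any random vector which solves (1) for $y=y^N$ whenever a solution exists.

**Theorem 1** (Dupačová [5]). *Assume:*

(i) *The function $f(\cdot\,;y)$ is concave on $\mathbb R^n$ for each $y\in Y$, its gradient $g$ is continuously differentiable in $(x,y)$ near $[x^0,\eta]$, and $C_J$ is nonsingular.*

(ii) *$\sqrt N(y^N-\eta)\to N(0,\Sigma)$ in distribution, with $\Sigma$ nonsingular.*

(iii) *The vertices of $\mathscr X$ are nondegenerate, i.e., each has $r$ positive components.*

(iv) *Strict complementarity holds at $x^0$: for the corresponding vector $\pi$ of multipliers, $\lambda=-g(x^0;\eta)-P^{\mathrm T}\pi$ satisfies*

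$$\lambda_j=0\quad\text{for }j\in J,\qquad \lambda_j>0\quad\text{for }j\notin J. \tag{3}$$

*Let $D$ be the $(n,m)$-matrix whose rows outside $J$ are zero and whose rows in $J$ form the matrix*

$$D_J=-\bigl[I-C_J^{-1}P_J^{\mathrm T}(P_JC_J^{-1}P_J^{\mathrm T})^{-1}P_J\bigr]C_J^{-1}B_J. \tag{4}$$

*Then (1) has an optimal solution for every $y$ near $\eta$ and, uniformly over all optimal solutions $\hat x(y)$,*

$$\hat x(y)=x^0+D(y-\eta)+o(|y-\eta|). \tag{5}$$

*Thus $\partial\hat x(\eta)/\partial y=D$. Moreover, in distribution,*

$$\sqrt N\bigl(\hat x(y^N)-\hat x(\eta)\bigr)\to N(0,V_1),\qquad V_1=D\Sigma D^{\mathrm T}, \tag{6}$$

*and the rank of the limit distribution is $\operatorname{rank}V_1=\operatorname{rank}D$.*

**Proof.** (a) By concavity, the symmetric matrix $C$ is negative semidefinite, so its nonsingular block $C_J$ is negative definite. The system $P_Ju=p$, $u\ge0$ is solvable and therefore has a basic solution. Completed by zeros, this solution is a vertex of $\mathscr X$, so by (iii) $P_J$ has $r$ independent columns. Hence the inverses in (4) exist.

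Write (4) as $D_J=C_J^{-1}(P_J^{\mathrm T}R-B_J)$ with $R=(P_JC_J^{-1}P_J^{\mathrm T})^{-1}P_JC_J^{-1}B_J$. Multiplication by $P_J$ and by $C_J$ gives, respectively,

$$PD=0, \tag{7}$$

$$CD+B=P^{\mathrm T}R+M,\quad\text{where the rows of }M\text{ in }J\text{ are zero}. \tag{8}$$

On the compact set $S=\{v\in\mathbb R^n:|v|=1,\ v_j\ge0\text{ for }j\notin J\}$, both $\lambda^{\mathrm T}v$ and $-v^{\mathrm T}Cv$ are nonnegative. If the first vanishes, then $v_j=0$ for $j\notin J$ by (3), and the second is positive. Therefore

$$\alpha=\min_{v\in S}\bigl(\tfrac12\lambda^{\mathrm T}v-v^{\mathrm T}Cv\bigr)>0. \tag{9}$$

(b) Put $y=\eta+h$ and $z=x^0+Dh$. For small $h$ we have $z\in\mathscr X$, because $Pz=p$ by (7), $z_j>0$ for $j\in J$ and $z_j=0$ for $j\notin J$. For small $h$ we also have $Mh\le\frac12\lambda$, by (3) and (8).

Take any $x\in\mathscr X$, $x\ne z$, and let $v=(x-z)/|x-z|$. Then $v\in S$ and $Pv=0$. For small $t\in(0,1]$, differentiability of $g$ at $[x^0,\eta]$ and (8) give

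$$\begin{aligned}g(z+tv;y)&=g(x^0;\eta)+(CD+B)h+tCv+o(t+|h|)\\&=P^{\mathrm T}(Rh-\pi)+(Mh-\lambda)+tCv+o(t+|h|),\end{aligned}$$

uniformly in $v$. Multiply by $v^{\mathrm T}$. The first term drops out. The second contributes at most $-\frac12\lambda^{\mathrm T}v$, since its components in $J$ vanish and $v_j\ge0$ outside $J$. As $t\le1$ and $\lambda^{\mathrm T}v\ge0$, we obtain

$$v^{\mathrm T}g(z+tv;y)\le-\tfrac12\lambda^{\mathrm T}v+t\,v^{\mathrm T}Cv+o(t+|h|)\le-\alpha t+o(t+|h|). \tag{10}$$

Fix $\varepsilon>0$ and choose $t=\varepsilon|h|$. For all sufficiently small $h\ne0$, the right-hand side of (10) is negative. For every $x\in\mathscr X$ with $|x-z|>t$, the point $z+tv$ lies between $z$ and $x$, so it is admissible, and concavity yields

$$f(x;y)\le f(z+tv;y)+(|x-z|-t)\,v^{\mathrm T}g(z+tv;y)<f(z+tv;y).$$

Thus each admissible point outside the compact set $K=\{x\in\mathscr X:|x-z|\le t\}$ is strictly worse than some point of $K$. The finite concave function $f(\cdot\,;y)$ is continuous and attains its maximum on $K$. Consequently, (1) has optimal solutions, and all of them satisfy

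$$|\hat x(y)-x^0-Dh|\le\varepsilon|h|.$$

For $h=0$, the same argument with arbitrarily small $t$ shows that $x^0$ is the only optimal solution. This proves (5).

(c) By (ii), $\sqrt N(y^N-\eta)$ is bounded in probability and $y^N\to\eta$ in probability. Hence (5) implies

$$\sqrt N\bigl(\hat x(y^N)-x^0\bigr)-D\sqrt N(y^N-\eta)\to0\quad\text{in probability},$$

and (6) follows from (ii) by Slutsky's lemma. The ranks of $V_1$ and $D$ agree because $\Sigma$ is positive definite. $\square$

**Remark 1.** The proof in [5] shows in addition that, near $\eta$, the optimal solution is unique, has the index set $J$ of positive components and is continuously differentiable. These facts were not needed above, but they are easily recovered.

Let $x$ be optimal for some $y$ near $\eta$. By (5), $x$ is near $x^0$, so $x_j>0$ for $j\in J$. The constraints being linear, there are Kuhn–Tucker multipliers $\pi'$ with

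$$\lambda'=-g(x;y)-P^{\mathrm T}\pi'\ge0,\qquad x^{\mathrm T}\lambda'=0.$$

The components of $\lambda'$ in $J$ vanish, so $\pi'=-(P_JP_J^{\mathrm T})^{-1}P_J\,g_J(x;y)$, which is near $\pi$. Hence $\lambda'_j>0$ and $x_j=0$ for $j\notin J$. Assumptions (i), (iii), (iv) therefore hold at $[x,y]$ with the same $J$.

Parts (a) and (b), applied at this point, show that $\hat x(y)$ is unique and that its derivative $D(y)$ is given by (4) evaluated at $[\hat x(y),y]$. This matrix is continuous in $y$. In particular, $D(y^N)\Sigma D(y^N)^{\mathrm T}$ is a consistent estimate of $V_1$.

**Remark 2.** Continuity of the second derivatives was not used in the proof of Theorem 1. The theorem therefore remains true if (i) is replaced by

(i′) *The function $f(\cdot\,;y)$ is concave on $\mathbb R^n$ for each $y\in Y$, its gradient $g$ exists near $[x^0,\eta]$ and is differentiable in $(x,y)$ at that point, and $C_J$ is nonsingular.*

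Remark 1 does not extend to this setting, as the example in Section 3 shows. For general results on differentiability of nonunique solutions, see [11].

## 3. Special cases

For the simple recourse problem with random right-hand sides, the location, scale and minimax cases of [5] can be treated together.

**Theorem 2.** *Assume:*

(i) *The objective function is*

$$f(x;y)=c^{\mathrm T}x-\sum_{i=1}^m q_i\,\psi_i(a_i^{\mathrm T}x;y_i), \tag{1}$$

*where $q_i>0$, the matrix $A$ with rows $a_i^{\mathrm T}$ has full column rank, and each $\psi_i(X;y_i)$ is convex and differentiable in $X\in\mathbb R$, with derivative $G_i(X;y_i)$.*

(ii) *Each $G_i$ is differentiable at the point $[a_i^{\mathrm T}x^0,\eta_i]$, and $\partial G_i/\partial X>0$ there.*

(iii) *Assumptions* (ii)–(iv) *of Theorem 1 hold.*

*Then (2.5) and (2.6) hold, with $D$ computed from*

$$C=-A^{\mathrm T}QA,\quad B=A^{\mathrm T}W,\quad Q=\operatorname{diag}\Bigl(q_i\frac{\partial G_i}{\partial X}\Bigr),\quad W=-\operatorname{diag}\Bigl(q_i\frac{\partial G_i}{\partial y_i}\Bigr), \tag{2}$$

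*the derivatives being taken at $[a_i^{\mathrm T}x^0,\eta_i]$.*

**Proof.** We have $g(x;y)=c-\sum_iq_iG_i(a_i^{\mathrm T}x;y_i)\,a_i$. By the chain rule, $g$ is differentiable at $[x^0,\eta]$ with the derivatives (2). The matrix $C$ is negative definite, so $C_J$ is nonsingular and Remark 2 applies. $\square$

**Remark 3.** Suppose that $b_i$ has a finite mean and a continuous distribution function $G_i(\cdot\,;y_i)$. Then $\psi_i(X;y_i)=E(X-b_i)^+$ is convex with derivative $G_i$.

For location parameters, $G_i(X;y_i)=\tilde G_i(X-y_i)$ and $W=Q$. For positive scale parameters, $G_i(X;y_i)=\tilde G_i(X/y_i)$ and $W=Q\operatorname{diag}(a_i^{\mathrm T}x^0/\eta_i)$. In both cases (ii) holds if the true density of $b_i$ is continuous and positive at $a_i^{\mathrm T}x^0$.

The minimax objective for prescribed means $y_i$ and variances $\sigma_i^2>0$, as given in [5, Section 3], has the form (1) with

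$$\psi_i(X;y_i)=\tfrac12(X-y_i)+\tfrac12\bigl[\sigma_i^2+(X-y_i)^2\bigr]^{1/2}.$$

Here (ii) always holds, and

$$W=Q=\operatorname{diag}\Bigl(\tfrac12q_i\sigma_i^2\bigl[\sigma_i^2+(a_i^{\mathrm T}x^0-\eta_i)^2\bigr]^{-3/2}\Bigr).$$

These three cases are Theorems 2–4 of [5].

The last example shows that the argument of Section 2 works even where the optimality equation defines no implicit function.

**Example.** Let $\mathscr X=[0,\infty)$, with no equality constraints, and let

$$f(x;y)=yx-E(x-b)^+,\qquad \eta=\tfrac12 .$$

To define the distribution function $G$ of $b$, start from the uniform distribution on $[\frac12,\frac32]$. Spread the mass of each interval $I_k=[1+\frac1{k+1},\,1+\frac1k]$, $k\ge2$, uniformly over its right half. Then $G$ is continuous and

$$|G(1+u)-\tfrac12-u|\le2u^2\quad\text{for }|u|\le\tfrac12 .$$

Since $g(x;y)=y-G(x)$, assumption (i′) holds with $x^0=1$, $C=-1$ and $B=1$, so $D=1$. For $y=\frac12+\frac1{k+1}$, every point of the left half of $I_k$ is optimal, so uniqueness fails in every neighborhood of $\eta$. Nevertheless, if $\sqrt N(y^N-\frac12)\to N(0,\sigma^2)$ with $\sigma^2>0$, then $\sqrt N(\hat x(y^N)-1)\to N(0,\sigma^2)$ for every measurable choice of optimal solutions.
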